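\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\bbO{\mathbb{O}}
\def\bbR{\mathbb{R}}
\def\cB{{\cal B}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cR{{\cal R}}
\def\cX{{\cal X}}
\def\wtd{\widetilde}
\def\what{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\UI}{ui}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Sharp Threshold in the Variation of\\ Orthonormal Basis Matrices of Several Real Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
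The condition $X^{\T}D\succ0$ selects one orthonormal basis matrix $X$ of a $k$-dimensional subspace of $\bbR^n$. Teng and Li bounded the change in $X$ by $\eta\,\|\sin\Theta\|$, where $\Theta$ holds the canonical angles by which the subspace moves. We ask how small $\eta$ can be made, in the worst case, when one matrix $D$ is chosen to serve $m\ge2$ given subspaces. If angles as large as $\pi/(2m)$ are allowed, the answer is exactly $\csc(\pi/(4m))$ in the spectral and Frobenius norms, and no other rule for selecting bases does better. If the angles are at most $(1-\epsilon)\pi/(2m)$, the answer drops to order $m^{1/4}$, for fixed $0<\epsilon<1$ and fixed $n$ and $k$ with $2\le k\le n-2$. For $k\ge2$ and angles at most $1/(14km)$, the worst case over all $n$ lies between $\sqrt{m-1}$ and $5\sqrt{km}$. The last two results hold in every unitarily invariant norm. They rest on plank-type theorems that control the two largest canonical angles at once.
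\end{abstract}

\medskip
{\small
{\bf Key words.} Orthonormal basis matrix, canonical angle, unitarily invariant norm, polar factor, plank theorem, minimax lower bound.

\medskip
{\bf Mathematics subject classifications (2020).} 15A45, 52C17, 65F35
}

\section{Introduction}\label{sec:intro}
Several models in subspace learning maximize, over the Stiefel manifold
$$
\bbO^{n\times k}=\{X\in\bbR^{n\times k}\,:\,X^{\T}X=I_k\},
$$
a function of the column space $\cX=\cR(X)$ and of $\tr(X^{\T}D)$ that increases with the latter \cite{luli,wazl}. A maximizer then satisfies $X^{\T}D\succeq0$. If $X^{\T}D$ is nonsingular, this condition determines $X$ from $\cX$, and for that reason Teng and Li \cite{teli} call $D\in\bbR^{n\times k}$ a \emph{decider}. In the case $X^{\T}D\succ0$ and $\wtd X^{\T}D\succ0$, their Theorem~3.1 states that, in any unitarily invariant norm,
\begin{equation}\label{eq:bound}
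\|X-\wtd X\|_{\UI}\le\eta\,\|\sin\Theta(\cX,\wtd\cX)\|_{\UI},
\end{equation}
where $\wtd\cX=\cR(\wtd X)$ and
\begin{equation}\label{eq:TL}
\eta=\sqrt2\left(1+\frac{2\,\|D\|_2}{\sigma_k(X^{\T}D)+\sigma_k(\wtd X^{\T}D)}\right).
\end{equation}

One may hope to reduce $\eta$ by a finer analysis, by a better decider, or by admitting only small perturbations. For a single subspace, the choice $D=X$ already makes $\eta$ an absolute constant. A normalization, however, is meant to be shared by many subspaces. This leads to the following question.
\begin{equation}\label{eq:question}
\framebox{\parbox{11cm}{Given $m$ subspaces of $\bbR^n$ of dimension $k$ and a radius $\rho$, how small can $\eta$ be if one decider must satisfy \eqref{eq:bound} at each of them, for all perturbations whose canonical angles are at most $\rho$?}}
\end{equation}
To make it precise, let $0<\rho\le\pi/2$ and $X^{\T}D\succ0$. Denote by $\eta(D,\cX;\rho)$ the least $\eta$ for which \eqref{eq:bound} holds for all $\wtd X\in\bbO^{n\times k}$ with $\wtd X^{\T}D\succeq0$ and $\|\Theta(\cX,\wtd\cX)\|_2\le\rho$. Call $D$ \emph{admissible} for subspaces $\cX_i=\cR(X_i)$, $X_i\in\bbO^{n\times k}$, if every $X_i^{\T}D$ is nonsingular. Set
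\begin{equation}\label{eq:minimax}
\eta_m(\rho)=\sup_{\cX_1,\ldots,\cX_m}\ \inf_{D\ {\rm admissible}}\ \max_{1\le i\le m}\eta(D,\cX_i;\rho).
\end{equation}
This number is nondecreasing in $\rho$, and it also depends on $n$, $k$ and the norm.

We show in Theorem~\ref{thm:main} that $\eta_m(\rho)$ is within $1$ of $4m/\pi$ for $\rho\ge\pi/(2m)$. For fixed $\epsilon$, $n$ and $k$ with $2\le k\le n-2$, it is only of order $m^{1/4}$ when $\rho\le(1-\epsilon)\pi/(2m)$. For fixed $k\ge2$ and $\rho\le1/(14km)$, its supremum over $n$ is of order $m^{1/2}$. In contrast, the constant \eqref{eq:TL} can be of order $m$ for every decider, however small the perturbation (Example~\ref{eg:loop}).

Two lines of earlier work are relevant. The first is the perturbation theory of the polar factor. For real square matrices its condition number is governed by $\sigma_{k-1}+\sigma_k$, not by $\sigma_k$ alone \cite{barr,kela,math}; see \cite{li26,xuzh} for recent bounds on polar factors. These results concern given matrices. They do not say how large the singular values of $m$ matrices $X_i^{\T}D$ can be made simultaneously.

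The second line is that of plank theorems \cite{bang}. For $m$ real unit vectors $x_i$ there is a unit vector $d$ with all $|x_i^{\T}d|\ge\sin(\pi/(2m))$. This is Fejes T\'oth's zone conjecture, proved by Jiang and Polyanskii \cite{jipo}, and later by polynomial arguments in \cite{orte,zhao,gkp}. For complex vectors, Ball \cite{ball} obtained $1/\sqrt m$; see also \cite{orte2}. For subspaces, Noethen \cite{noet} estimated the transversality of common complements, which in our terms concerns $\sigma_k$ only. The argument of \cite{zhao,gkp} transfers directly to $\sigma_k(X_i^{\T}D)$, and we claim no new idea for that step. What we add, in Theorem~\ref{thm:angles}, is that $\sigma_{k-1}(X_i^{\T}D)$ can be made much larger at the same time. In particular, for fixed $k$ and any $n$, all singular values but the last can reach the complex order $1/\sqrt m$.

{\bf Notation.}
Throughout, $m\ge2$ and $1\le k<n$, and matrices are real. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\|B\|_2$, $\|B\|_{\F}$, $\|B\|_{\tr}$ are its spectral, Frobenius and trace norms. A unitarily invariant norm $\|\cdot\|_{\UI}$ is a symmetric gauge function of the singular values, padded with zeros, and is scaled to agree with $\|\cdot\|_2$ on matrices of rank one. $P_{\cX}$ is the orthogonal projector onto $\cX$. We write $S\succ0$ ($S\succeq0$) if $S$ is symmetric positive definite (semi-definite).

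\section{Preliminaries}\label{sec:prelim}

\subsection{Canonical angles and plane rotations}
The diagonal matrix $\Theta=\Theta(\cX,\wtd\cX)$ lists the angles in $[0,\pi/2]$ whose cosines are the singular values of $X^{\T}\wtd X$. We have \cite{stsu}
\begin{equation}\label{eq:sin}
\|\sin\Theta\|_{\UI}=\|(I-P_{\cX})\wtd X\|_{\UI}=\|(I-P_{\wtd\cX})X\|_{\UI}.
\end{equation}
In particular, $\eta(D,\cX;\rho)\ge1$.

For $X,D\in\bbO^{n\times k}$, write the SVD of $X^{\T}D$ as
$$
X^{\T}D=\sum_{j=1}^k\sin\alpha_j\;u_jv_j^{\T},\qquad \pi/2\ge\alpha_1\ge\cdots\ge\alpha_k\ge0 .
$$
The numbers $\alpha_j=\alpha_j(X,D)$ are the complements of the canonical angles between $\cR(X)$ and $\cR(D)$. For each $j$ with $\alpha_j<\pi/2$, let
\begin{equation}\label{eq:xj}
x_j=\frac{(I-DD^{\T})Xu_j}{\cos\alpha_j},\quad\mbox{so that}\quad X^{\T}x_j=\cos\alpha_j\;u_j .
\end{equation}
These vectors are orthonormal and orthogonal to $\cR(D)$. Given $s\in\bbR^k$ with $s_j=0$ whenever $\alpha_j=\pi/2$, define $D(s)\in\bbO^{n\times k}$ by $D(s)v_j=\cos s_j\,Dv_j-\sin s_j\,x_j$. Then
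\begin{equation}\label{eq:rotate}
X^{\T}D(s)=\sum_{j=1}^k\sin(\alpha_j-s_j)\,u_jv_j^{\T}.
\end{equation}

\subsection{Trigonometric polynomials and products of minors}
The next two lemmas are classical.

\begin{lemma}[Bernstein, M.~Riesz; see {\cite[Chapter~5]{boer}, \cite[Lemma~2.1]{gkp}}]\label{lm:trig}
Let $f\not\equiv0$ be a real trigonometric polynomial of degree at most $N$. Then $\max|f'|\le N\max|f|$. Every zero of $f$ is at distance at least $\pi/(2N)$ from every point where $|f|$ attains its maximum.
\end{lemma}

For a Young diagram $\lambda$ with $n-k\ge\lambda_1\ge\cdots\ge\lambda_k\ge0$, let $p_\lambda(D)$ be the $k\times k$ minor of $D\in\bbR^{n\times k}$ in the rows $\lambda_k+1,\,\lambda_{k-1}+2,\ldots,\lambda_1+k$. Let $\cH_d$ be the real linear span of all products of $d$ such minors.

\begin{lemma}[Standard monomials; \cite{hodg}, {\cite[Chapter~8]{fult}}]\label{lm:hodge}
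The products $p_{\lambda^1}\cdots p_{\lambda^d}$ with $\lambda^1\subseteq\cdots\subseteq\lambda^d$ form a basis of $\cH_d$.
\end{lemma}

We use three further properties of $\cH_d$. By the Cauchy--Binet formula, $\det(X^{\T}D)$ belongs to $\cH_1$, and $\cH_d$ is invariant under $D\mapsto UD$ for orthogonal $U$. Since $q(DR)=(\det R)^dq(D)$ for $q\in\cH_d$, a nonzero $q$ cannot vanish on all of $\bbO^{n\times k}$. Since minors are linear in each column, $q(D(s))$ is a trigonometric polynomial of degree at most $d$ in each $s_j$.

\subsection{Polar decomposition and bounds for a fixed decider}
The first bound uses a Sylvester equation, in the manner of \cite{li95}.

\begin{lemma}\label{lm:global}
Let $X,D\in\bbO^{n\times k}$ and $\alpha_k(X,D)\ge\alpha>0$. Then $\eta(D,\cX;\pi/2)\le1+\cot(\alpha/2)$. For the Schatten $p$-norms with $2\le p\le\infty$, we have $\eta(D,\cX;\pi/2)\le\csc(\alpha/2)$.
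\end{lemma}

\begin{proof}
Let the bases satisfy $S=X^{\T}D\succ0$ and $\wtd S=\wtd X^{\T}D\succeq0$. Put $F=I-X^{\T}\wtd X$ and $G=(I-P_{\cX})\wtd X$. Expanding both sides shows that
$$
SF+F\wtd S=X^{\T}(I-P_{\wtd\cX})D+D^{\T}(I-P_{\cX})G=:C .
$$
By \eqref{eq:sin} and $\|(I-P_{\cX})D\|_2\le\cos\alpha$, we have $\|C\|_{\UI}\le(1+\cos\alpha)\|\sin\Theta\|_{\UI}$. Since $F=\int_0^\infty e^{-tS}Ce^{-t\wtd S}\,dt$, it follows that
$$
\|F\|_{\UI}\le\frac{\|C\|_{\UI}}{\sin\alpha}\le\cot(\alpha/2)\,\|\sin\Theta\|_{\UI}.
$$
Now $X-\wtd X=XF-G$ gives the first claim. For the second, apply the triangle inequality of the Schatten $(p/2)$-norm to $(X-\wtd X)^{\T}(X-\wtd X)=F^{\T}F+G^{\T}G$.
\end{proof}

For small perturbations we differentiate. Let $Y(t)\in\bbO^{n\times k}$ be smooth with $Y(t)^{\T}D$ nonsingular. The orthogonal polar factor $Q(t)$ of $Y(t)^{\T}D$ is smooth, and $X(t)=Y(t)Q(t)$ is the only orthonormal basis matrix of $\cR(Y(t))$ with $S(t)=X(t)^{\T}D\succeq0$. Put $\Delta=\dot YQ$ and $\Omega=Q^{\T}\dot Q=-\Omega^{\T}$. Because $\dot X^{\T}D$ is symmetric,
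\begin{equation}\label{eq:deriv}
\dot X=\Delta+X\Omega,\qquad S\Omega+\Omega S=\Delta^{\T}D-D^{\T}\Delta .
\end{equation}
The next lemma is a subspace version of the real polar bounds in \cite{barr,kela,math}.

\begin{lemma}\label{lm:local}
Let $k\ge2$, $X,D\in\bbO^{n\times k}$, $\alpha_j=\alpha_j(X,D)$, and $0<\rho<\alpha_k$. Then
$$
\eta(D,\cX;\rho)\le\frac{\rho}{\sin\rho}\left(1+\frac{2}{\sin(\alpha_{k-1}-\rho)+\sin(\alpha_k-\rho)}\right).
$$
\end{lemma}

\begin{proof}
We first show that, for $S\succeq0$ and skew-symmetric $\Omega$,
\begin{equation}\label{eq:skew}
\|S\Omega+\Omega S\|_{\UI}\ge[\sigma_{k-1}(S)+\sigma_k(S)]\,\|\Omega\|_{\UI}.
\end{equation}
Write $\Omega=\sum_l\omega_l(a_lb_l^{\T}-b_la_l^{\T})$ with orthonormal $a_1,b_1,a_2,\ldots$ and $\omega_1\ge\omega_2\ge\cdots\ge0$. The matrix $J=\sum_{l\le j}(a_lb_l^{\T}-b_la_l^{\T})$ is a partial isometry of rank $2j$, and
$$
\tr\big(J^{\T}(S\Omega+\Omega S)\big)=\sum_{l\le j}2\omega_l\,(a_l^{\T}Sa_l+b_l^{\T}Sb_l)\ge[\sigma_{k-1}(S)+\sigma_k(S)]\sum_{l\le j}2\omega_l .
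$$
This proves \eqref{eq:skew} for the Ky Fan norms of even order. Both $\Omega$ and $S\Omega+\Omega S$ are skew-symmetric, so their nonzero singular values come in pairs, and each of their Ky Fan norms of odd order is the mean of its two neighbors. Fan's dominance theorem \cite{stsu} gives \eqref{eq:skew}.

Now let $\|\Theta\|_2\le\rho$. Choose orthonormal basis matrices $Y_0$ of $\cX$ and $Y_0\cos\Theta+W\sin\Theta$ of $\wtd\cX$. Here $Y_0^{\T}W=0$, the columns of $W$ that belong to nonzero angles are orthonormal, and the others are zero. The path $Y(t)=Y_0\cos(t\Theta)+W\sin(t\Theta)$, $0\le t\le1$, lies in $\bbO^{n\times k}$ and satisfies $Y^{\T}\dot Y=0$ and $\dot Y^{\T}\dot Y=\Theta^2$.

For a unit vector $u$ we have $u^{\T}Y_0^{\T}Y(t)u\ge\cos\rho$. Hence the angles that $Y_0u$ and $Y(t)u$ make with $\cR(D)$ differ by at most $\rho$. The max--min characterization of singular values gives $\alpha_j(Y(t),D)\ge\alpha_j-\rho>0$. So \eqref{eq:deriv} applies along the path, and by \eqref{eq:skew},
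$$
\|\dot X\|_{\UI}\le\left(1+\frac{2}{\sin(\alpha_{k-1}-\rho)+\sin(\alpha_k-\rho)}\right)\|\Theta\|_{\UI}.
$$
Integrate over $t$ and use $\|\Theta\|_{\UI}\le(\rho/\sin\rho)\|\sin\Theta\|_{\UI}$.
\end{proof}

The last lemma is a lower bound. It does not require $D$ to have orthonormal columns.

\begin{lemma}\label{lm:lower}
Let $X^{\T}D\succ0$, let $a,b\in\bbR^k$ be orthonormal, and put
$$
A=D(ab^{\T}-ba^{\T}),\qquad \tau=\frac{\|(I-P_{\cX})A\|_{\tr}}{\|P_{\cX}A\|_{\tr}} .
$$
Then $\eta(D,\cX;\rho)\ge\tau$ for all $\rho>0$. In the Frobenius norm, $\eta(D,\cX;\rho)\ge\sqrt{1+\tau^2}$.
\end{lemma}

\begin{proof}
The denominator is positive because $X^{\T}D$ is nonsingular, and we may assume $\tau>0$. Let $\Delta$ be the partial isometry in the canonical polar decomposition of $(I-P_{\cX})A$. It has rank one or two, and $X^{\T}\Delta=0$. Apply \eqref{eq:deriv} at $t=0$ to $Y(t)=(X+t\Delta)(I+t^2\Delta^{\T}\Delta)^{-1/2}$, for which
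$$
\|\sin\Theta(\cX,\cR(Y(t)))\|_{\UI}=|t|\,\|\Delta\|_{\UI}+O(|t|^3).
$$
Since $\dot X^{\T}D$ is symmetric, $\tr(\dot X^{\T}A)=0$. Therefore
$$
\|(I-P_{\cX})A\|_{\tr}=\tr(\Delta^{\T}A)=-\tr(\Omega^{\T}X^{\T}A)\le\|\Omega\|_2\,\|P_{\cX}A\|_{\tr}.
$$
Thus $\sigma_1(\Omega)=\sigma_2(\Omega)\ge\tau$, and so $\|\Omega\|_{\UI}\ge\tau\|\Delta\|_{\UI}$. Finally, $\|\dot X\|_{\UI}\ge\|X^{\T}\dot X\|_{\UI}=\|\Omega\|_{\UI}$ and $\|\dot X\|_{\F}^2=\|\Delta\|_{\F}^2+\|\Omega\|_{\F}^2$. Let $t\to0$.
\end{proof}

\section{Main results}\label{sec:main}
Our answer to \eqref{eq:question} is the following theorem.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $1\le k<n$, and let $\eta_m(\rho)$ be defined by \eqref{eq:minimax} for any unitarily invariant norm.
\begin{enumerate}[{\rm (a)}]
\item If $\pi/(2m)\le\rho\le\pi/2$, then
$$
\csc\frac{\pi}{4m}\le\eta_m(\rho)\le1+\cot\frac{\pi}{4m}.
$$
The first inequality is an equality for the Schatten $p$-norms with $2\le p\le\infty$.

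\item If $2\le k\le n-2$, $0<\epsilon<1$, and $0<\rho\le(1-\epsilon)\pi/(2m)$, then
$$
\frac1{17}\big(m\,\min\{m,n-k\}\big)^{1/4}\le\eta_m(\rho)\le\frac{44\,k(n-k)}{\epsilon}\,m^{1/4}.
$$

\item If $k\ge2$ and $0<\rho\le1/(14km)$, then
$$
\eta_m(\rho)\le5\sqrt{km}.
$$
If moreover $n\ge2m+k-2$, then $\eta_m(\rho)\ge\sqrt{m-1}$, and $\eta_m(\rho)\ge\sqrt m$ in the Frobenius norm.
\end{enumerate}
\end{theorem}

The deciders for (b) and (c) come from a statement about canonical angles alone.

\begin{theorem}\label{thm:angles}
Let $m\ge2$, $2\le k<n$, and $X_1,\ldots,X_m\in\bbO^{n\times k}$.
\begin{enumerate}[{\rm (a)}]
\item Suppose $k\le n-2$. Let $d=\lceil k(n-k)m^{1/4}\rceil$, let $L\ge1$ be an integer, and put $N=m+Ld$. There is $D\in\bbO^{n\times k}$ such that, for all $i$,
$$
\alpha_k(X_i,D)\ge\frac{\pi}{2N},\qquad\alpha_{k-1}(X_i,D)+\alpha_k(X_i,D)\ge\frac{L}{eN}.
$$
\item There is $D\in\bbO^{n\times k}$ such that, for all $i$,
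$$
\sigma_k(X_i^{\T}D)\ge\frac1{7km},\qquad\sigma_{k-1}(X_i^{\T}D)\ge\frac1{2\sqrt{km}}.
$$
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:main}
Three points help to interpret Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item The lower bound in (a) holds for every rule that assigns an orthonormal basis matrix to each subspace, continuous or not (Example~\ref{eg:loop}). In the spectral and Frobenius norms, deciders are therefore minimax optimal among all normalizations when $\rho\ge\pi/(2m)$.
\item The deciders constructed for (b) and (c) also handle large perturbations. By Lemma~\ref{lm:global}, $\eta(D,\cX_i;\pi/2)$ is at most $1+4(1+\epsilon)m/\pi$ for the former and at most $1+14km$ for the latter.
\item For fixed $n$, the exponent $1/4$ is what a volume count suggests, since the condition $\rank(X^{\T}D)\le k-2$ has codimension four. The point of (b) is that this order persists up to the sharp radius. The point of (c) is that $n$ drops out, at the necessary price of the exponent $1/2$.
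\end{enumerate}
\end{remark}

We prove Theorem~\ref{thm:angles} and the upper bounds below. The lower bounds are proved in Section~\ref{sec:examples}.

\subsection{Case $\rho\ge\pi/(2m)$}\label{ssec:a}
Following \cite{zhao,gkp}, let $D$ maximize $|p|$ over $\bbO^{n\times k}$, where $p(D)=\prod_{i=1}^m\det(X_i^{\T}D)$ is a nonzero element of $\cH_m$. Fix $i$, write $\alpha_k=\alpha_k(X_i,D)$, and suppose $\alpha_k<\pi/2$. Form $D(s)$ with $X=X_i$. The trigonometric polynomial $t\mapsto p(D(0,\ldots,0,t))$ has degree at most $m$ and maximal modulus at $t=0$. By \eqref{eq:rotate} it vanishes at $t=\alpha_k$. Lemma~\ref{lm:trig} gives $\alpha_k\ge\pi/(2m)$, which also holds if $\alpha_k=\pi/2$. Lemma~\ref{lm:global} now yields the upper bounds in Theorem~\ref{thm:main}(a).

\subsection{Case $\rho\le(1-\epsilon)\pi/(2m)$}
We multiply $p$ by a high power of a polynomial of low degree that vanishes wherever some $X_i^{\T}D$ has rank at most $k-2$. This polynomial is found by counting parameters, as is usual in the polynomial method \cite{guth}. Let $K=k(n-k)$.

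\begin{lemma}\label{lm:vanish}
Let $2\le k\le n-2$ and let $d\ge Km^{1/4}$ be an integer. There is a nonzero $q\in\cH_d$ such that $q(D)=0$ whenever $\rank(X_i^{\T}D)\le k-2$ for some $i$.
\end{lemma}

\begin{proof}
Let $h_\mu(d)$ count the sequences of diagrams $\mu\subseteq\lambda^1\subseteq\cdots\subseteq\lambda^d$ in the $k\times(n-k)$ rectangle. By Lemma~\ref{lm:hodge}, $\dim\cH_d=h_\emptyset(d)$.

We claim that, for each $i$, the elements of $\cH_d$ that vanish on $\{D:\rank(X_i^{\T}D)\le k-2\}$ form a subspace of codimension at most $h_{(2,2)}(d)$. By orthogonal invariance we may assume that $X_i^{\T}D$ consists of the first $k$ rows of $D$. If $\lambda\not\supseteq(2,2)$, then $\lambda_2\le1$, so $p_\lambda$ uses at least $k-1$ of these rows and vanishes on the set. Hence all standard monomials vanish there, except possibly those with $\lambda^1\supseteq(2,2)$. This proves the claim.

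Next let $\mu\subsetneq\nu$, and let $c_r$ be the number of strictly increasing chains of $r$ diagrams that contain $\nu$. Since $\nu\ne\emptyset$, only $r\le K$ occurs, and $h_\nu(j)=\sum_{r=1}^Kc_r\binom{j-1}{r-1}$ for $j\ge1$. Prefixing $d-j$ copies of $\mu$ to the sequences counted by $h_\nu(j)$ gives
$$
h_\mu(d)\ge1+\sum_{j=1}^dh_\nu(j)=1+\sum_{r=1}^Kc_r\,\frac dr\binom{d-1}{r-1}>\frac dK\,h_\nu(d).
$$
Apply this along $\emptyset\subset(1)\subset(2)\subset(2,1)\subset(2,2)$ to get
$$
\dim\cH_d>(d/K)^4\,h_{(2,2)}(d)\ge m\,h_{(2,2)}(d).
$$
The $m$ subspaces in the claim therefore have a nonzero common element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angles}{\rm (a)}]
Take $q$ from Lemma~\ref{lm:vanish}. Then $g=p\,q^L$ is a nonzero element of $\cH_N$. Let $D$ maximize $|g|$ over $\bbO^{n\times k}$, with maximum $M>0$. Fix $i$ and write $\alpha_j=\alpha_j(X_i,D)$. The argument of Subsection~\ref{ssec:a}, applied to $g$, gives $\alpha_k\ge\pi/(2N)$.

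The second inequality is trivial if $\alpha_{k-1}=\pi/2$. Otherwise consider
$$
f(t)=g\big(D(0,\ldots,0,t\alpha_{k-1},t\alpha_k)\big).
$$
By \eqref{eq:rotate}, the factor $q$ vanishes at $t=1$, so $f$ has a zero of order at least $L$ there. The function $g(D(0,\ldots,0,s_{k-1},s_k))$ is bounded by $M$ and has degree at most $N$ in each variable. By Bernstein's inequality, each application of $\alpha_{k-1}\partial_{s_{k-1}}+\alpha_k\partial_{s_k}$ multiplies the maximum modulus of such a function by at most $N(\alpha_{k-1}+\alpha_k)$. Taylor's formula at $t=1$ gives
$$
M=|f(0)|\le\frac{[N(\alpha_{k-1}+\alpha_k)]^L}{L!}\,M .
$$
It remains to use $L!\ge(L/e)^L$.
\end{proof}

We now prove the upper bound in Theorem~\ref{thm:main}(b). We may take $\rho=(1-\epsilon)\pi/(2m)$. With $d=\lceil Km^{1/4}\rceil$ we have $5\le d\le\frac54Km^{1/4}$, so it suffices to obtain the bound $35d/\epsilon$. Put $z=\epsilon m/d$.

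If $z<20$, the decider of Subsection~\ref{ssec:a} gives the bound $1+4m/\pi\le35d/\epsilon$.

If $z\ge20$, use Theorem~\ref{thm:angles}(a) with $L=\lfloor z\rfloor$. Then $N\le(1+\epsilon)m$, so $\rho<\pi/(2N)\le\alpha_k$, and
$$
\alpha_{k-1}+\alpha_k-2\rho\ge\frac{L-e\pi}{eN}\ge\frac{z-10}{2em}\ge\frac{\epsilon}{4ed}.
$$
Here $m\ge100$, so $\rho/\sin\rho<1.001$. Lemma~\ref{lm:local} and $\sin t\ge2t/\pi$ on $[0,\pi/2]$ yield
$$
\eta(D,\cX_i;\rho)\le1.001\,(1+4\pi e\,d/\epsilon)\le35d/\epsilon .
$$

\subsection{Case $\rho\le1/(14km)$, with $n$ arbitrary}
Parameter counting cannot give a bound free of $n$. We use instead a mean value inequality of the kind behind the complex plank theorem \cite{ball,orte2}. It becomes available over $\bbR$ once a row of $X_i^{\T}D$ is deleted, because the volume of the remaining rows then responds to a rank-one update like the modulus of a complex affine function.

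\begin{lemma}\label{lm:mean}
Let $B\in\bbR^{(k-1)\times k}$ have full row rank, let $a\in\bbR^{k-1}$, and put $\beta=[a^{\T}(BB^{\T})^{-1}a]^{1/2}$. Let $w\in\bbR^k$ have independent $N(0,t^2)$ entries, $t>0$. Then
$$
\E\,\frac12\log\frac{\det[(B+aw^{\T})(B+aw^{\T})^{\T}]}{\det(BB^{\T})}\ge0,
$$
and the left-hand side exceeds $0.27$ if $t\beta=1$.
\end{lemma}

\begin{proof}
Multiplying $B$ and $a$ on the left by a nonsingular matrix changes neither the ratio nor $\beta$, and the law of $w$ is orthogonally invariant. So we may assume $B=[I_{k-1},0]$ and $a=\beta e_1$. Rows $2,\ldots,k-1$ of $B+aw^{\T}$ are then coordinate vectors, and the ratio of determinants is
$$
(1+\beta w_1)^2+(\beta w_k)^2=|1+\beta\zeta|^2,\qquad\zeta=w_1+{\rm i}\,w_k .
$$
The argument of $\zeta$ is uniform and independent of $|\zeta|$. By Jensen's formula,
$$
\E\log|1+\beta\zeta|=\E\max\{0,\log|\beta\zeta|\}\ge0 .
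$$
If $t\beta=1$, then $|\beta\zeta|>r$ with probability $e^{-r^2/2}$, and the expectation is $\int_1^\infty e^{-r^2/2}\,dr/r=0.279\ldots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angles}{\rm (b)}]
Let $Y_i$ consist of the first $k-1$ columns of $X_i$. For $D\in\bbR^{n\times k}$ define
\begin{equation}\label{eq:Phi}
\Phi(D)=\sum_{i=1}^m\frac12\log\det(Y_i^{\T}DD^{\T}Y_i)+\sum_{i=1}^m\|X_i^{\T}D\|_{\tr}\ \in[-\infty,\infty).
\end{equation}
The second sum is a matrix form of Bang's maximization over signs \cite{bang}. The function $\Phi$ is upper semicontinuous, and it is finite at the decider of Subsection~\ref{ssec:a}. Let $D$ maximize it over $\bbO^{n\times k}$. Then every $Y_i^{\T}D$ has full row rank.

Let $x$ be a unit vector orthogonal to $\cR(D)$, and let $w\in\bbR^k$. We have $D+xw^{\T}=\what DH$ with $\what D\in\bbO^{n\times k}$ and $H=(I+ww^{\T})^{1/2}$. Replacing $\what D$ by $\what DH$ raises each of the $2m$ terms in \eqref{eq:Phi} by at most $\frac12\|w\|_2^2$. For the trace norms this follows from $\|H-I\|_{\tr}\le\frac12\|w\|_2^2$. For the logarithms it follows from
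$$
\det\big(B(I+ww^{\T})B^{\T}\big)\le(1+\|w\|_2^2)\det(BB^{\T}),\qquad B=Y_i^{\T}\what D,
$$
which is a consequence of the determinant formula for a rank-one update. Since $\Phi(\what D)\le\Phi(D)$,
$$
\Phi(D+xw^{\T})-\Phi(D)\le m\,\|w\|_2^2 .
$$
Now let $w$ have independent $N(0,t^2)$ entries. Each of the $2m$ terms has a nonnegative expected increment, by Lemma~\ref{lm:mean} or by convexity of the trace norm. Consequently, for every such $x$ and every $t>0$,
\begin{equation}\label{eq:each}
\mbox{the expected increment of each single term is at most $kmt^2$.}
\end{equation}
Fix $i$. We apply \eqref{eq:each} with two choices of $x$.

First let $B=Y_i^{\T}D$ and $\gamma=\sigma_{k-1}(B)>0$, with left singular vector $u$. As $B$ is a submatrix of $X_i^{\T}D$, it suffices to prove $\gamma^{-2}\le4km$, and we may assume $\gamma<1$. Take $x=(I-DD^{\T})Y_iu/\sqrt{1-\gamma^2}$. Then $a=Y_i^{\T}x=\sqrt{1-\gamma^2}\,u$, so $\beta^2=\gamma^{-2}-1$ in Lemma~\ref{lm:mean}. With $t=1/\beta$, \eqref{eq:each} gives $0.27\le km/\beta^2$. Since $km\ge4$,
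$$
\gamma^{-2}\le1+km/0.27\le4km .
$$

Second, let $\sigma=\sigma_k(X_i^{\T}D)$, which we may assume is less than $1$, and put $c=\sqrt{1-\sigma^2}$. Take $x=x_k$ from \eqref{eq:xj} with $X=X_i$. The trace norm of a square matrix $C$ is at least $\sum_j|u_j^{\T}Cv_j|$. Hence
$$
\|X_i^{\T}D+c\,u_kw^{\T}\|_{\tr}-\|X_i^{\T}D\|_{\tr}\ge|\sigma+c\,w^{\T}v_k|-\sigma .
$$
By symmetry, $\E|\sigma+c\,w^{\T}v_k|\ge c\E|w^{\T}v_k|=ct\sqrt{2/\pi}$. So \eqref{eq:each} gives $\sigma\ge ct\sqrt{2/\pi}-kmt^2$ for all $t>0$. Maximizing over $t$, we find
$$
\sigma\ge\frac{1-\sigma^2}{2\pi km}.
$$
This is impossible if $\sigma<1/(7km)\le1/28$.
\end{proof}

For this decider and $\rho=1/(14km)$ we have $2\rho\le\sin\alpha_k$. Thus
$$
\sin(\alpha_{k-1}-\rho)+\sin(\alpha_k-\rho)\ge\sin\alpha_{k-1}\ge\frac1{2\sqrt{km}} .
$$
Lemma~\ref{lm:local} gives $\eta(D,\cX_i;\rho)\le1.001\,(1+4\sqrt{km})\le5\sqrt{km}$, the upper bound in Theorem~\ref{thm:main}(c).

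\section{Extremal examples}\label{sec:examples}
The three families in this section give the three lower bounds in Theorem~\ref{thm:main}.

\begin{example}[A closed loop]\label{eg:loop}
Let $\alpha=\pi/(2m)$ and
$$
Y(t)=[\cos t\;e_1+\sin t\;e_2,\ e_3,\ldots,e_{k+1}],\qquad\cX_i=\cR\big(Y((2i-1)\alpha)\big),\quad1\le i\le m .
$$
We use the familiar fact that these subspaces cannot be oriented consistently around the loop. Take any rule for selecting bases, and let $B_j=Y(j\alpha)Q_j$ be its choice for $\cR(Y(j\alpha))$, $0\le j\le2m$. Since $B_{2m}=B_0$ and $Y(\pi)=Y(0)\diag(-1,1,\ldots,1)$, we have $\det Q_{2m}=-\det Q_0$. So for some $j$ the matrix
$$
B_j^{\T}B_{j+1}=Q_j^{\T}\diag(\cos\alpha,1,\ldots,1)\,Q_{j+1}
$$
has a negative determinant. It therefore has a negative eigenvalue $\lambda$, and $\lambda\le-\cos\alpha$ because its least singular value is $\cos\alpha$. For a corresponding unit eigenvector $u$,
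$$
\|(B_j-B_{j+1})u\|_2^2=2-2\lambda\ge4\cos^2(\alpha/2).
$$
One of the two subspaces is an $\cX_i$, and their only nonzero canonical angle is $\alpha$. Hence
$$
\frac{\|B_j-B_{j+1}\|_{\UI}}{\|\sin\Theta\|_{\UI}}\ge\frac{2\cos(\alpha/2)}{\sin\alpha}=\csc\frac{\pi}{4m}.
$$
This completes the proof of Theorem~\ref{thm:main}(a).

The same family limits \eqref{eq:TL}. For any admissible $D$, the function $\det(Y(t)^{\T}D)$ changes sign on $[0,\pi]$. So $Y(t_*)^{\T}Dv=0$ for some $t_*\in[0,\pi]$ and some unit vector $v$. For the $\cX_i$ nearest to $\cR(Y(t_*))$, we get $\sigma_k(X_i^{\T}D)\le\|X_i^{\T}Dv\|_2\le\|D\|_2\sin\alpha$. As $\wtd\cX\to\cX_i$, the constant \eqref{eq:TL} therefore tends to a limit of at least $\sqrt2\,(1+2m/\pi)$.
\end{example}

The other two examples share a construction. Let $k\ge2$, fix a subspace $\cF$ of dimension $k-2$, and take $\cX_i=\cE_i\oplus\cF$ for planes $\cE_i\subseteq\cF^\perp$. Given an admissible $D$, choose orthonormal $a,b$ in the null space of $P_{\cF}D$, and let $A=D(ab^{\T}-ba^{\T})$. Then $A$ has rank two and $P_{\cX_i}A=P_{\cE_i}A$.

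We also need the following inequality for projectors $P_j$ with mutually orthogonal ranges:
\begin{equation}\label{eq:super}
\sum_j\|P_jA\|_{\tr}^2\le\Big\|\sum_jP_jA\Big\|_{\tr}^2 .
\end{equation}
To see it, let $W_j$ be the partial isometry in the canonical polar decomposition of $P_jA$, and let $\sum_jc_j^2=1$. Then $W=\sum_jc_jW_j$ has $\|W\|_2\le1$ and $\tr(W^{\T}\sum_jP_jA)=\sum_jc_j\|P_jA\|_{\tr}$. Maximize over the $c_j$.

\begin{example}[Nets of planes]\label{eg:net}
Let $2\le k\le n-2$, and put
$$
r=\min\{m,\lfloor(n-k+2)/4\rfloor\},\qquad m'=\lfloor m/r\rfloor,\qquad\ell=\lfloor(m'/6)^{1/4}\rfloor,\qquad\delta=\frac3{\ell+1}.
$$
Then $r\ge\min\{m,n-k\}/5$ and $rm'\ge m/2$.

There is a set of at most $m'$ planes in $\bbR^4$ such that, for every plane $\cE\subset\bbR^4$, some member $\cE'$ satisfies $\|P_{\cE'}(I-P_{\cE})\|_2\le\delta$. If $\ell\le2$, any single plane will do. Otherwise, choosing a largest minor shows that $\cE$ is the graph, over one of the six coordinate planes, of a $2\times2$ matrix with entries in $[-1,1]$. Round these entries to the midpoints of $\ell$ equal subintervals. The matrix changes by at most $2/\ell\le\delta$ in norm, and only $6\ell^4\le m'$ planes can result.

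Place such a set in each of $r$ mutually orthogonal four-dimensional subspaces of $\cF^\perp$, and repeat planes if necessary to obtain $\cE_1,\ldots,\cE_m$. For any admissible $D$, \eqref{eq:super} shows that one of the four-dimensional subspaces, say $\cB$, has $\|P_{\cB}A\|_{\tr}\le\|A\|_{\tr}/\sqrt r$. Choose a plane $\cE\subset\cB$ orthogonal to $\cR(P_{\cB}A)$, and let $\cE_i\subset\cB$ approximate it as above. Then
$$
\|P_{\cX_i}A\|_{\tr}=\|P_{\cE_i}(I-P_{\cE})P_{\cB}A\|_{\tr}\le\frac{\delta}{\sqrt r}\,\|A\|_{\tr}.
$$
So $1+\tau\ge\sqrt r/\delta$ in Lemma~\ref{lm:lower}. For every $\rho>0$,
$$
\eta(D,\cX_i;\rho)\ge\max\{1,\tau\}\ge\frac{\sqrt r}{2\delta}\ge\frac16\left(\frac{r^2m'}6\right)^{1/4}\ge\frac16\left(\frac{m\min\{m,n-k\}}{60}\right)^{1/4}.
$$
Since $6\cdot60^{1/4}<17$, this completes the proof of Theorem~\ref{thm:main}(b).
\end{example}

\begin{example}[Orthogonal planes]\label{eg:orth}
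Let $k\ge2$ and $n\ge2m+k-2$, and take $\cE_1,\ldots,\cE_m$ mutually orthogonal. For an admissible $D$, let $i$ minimize $\|P_{\cE_i}A\|_{\tr}$. By \eqref{eq:super},
$$
\|(I-P_{\cX_i})A\|_{\tr}\ge\Big\|\sum_{j\ne i}P_{\cE_j}A\Big\|_{\tr}\ge\sqrt{m-1}\;\|P_{\cX_i}A\|_{\tr}.
$$
Thus $\tau\ge\sqrt{m-1}$ in Lemma~\ref{lm:lower}, which completes the proof of Theorem~\ref{thm:main}(c).
\end{example}

\section{Concluding remarks}\label{sec:concl}
For a decider shared by $m$ real subspaces, the room for improvement in \eqref{eq:bound} depends on the size of the perturbation. From the radius $\pi/(2m)$ on, neither a better analysis nor a different normalization brings the worst-case constant below $\csc(\pi/(4m))$. At any fixed fraction of that radius, the best decider achieves order $m^{1/4}$ when $n$ and $k$ are fixed and $2\le k\le n-2$. For fixed $k\ge2$ and radius at most $1/(14km)$, it achieves order $m^{1/2}$ uniformly in $n$. Neither exponent can be lowered. The lower bounds apply to every admissible $D$, including one prescribed by an optimization model, whereas the upper bounds require the freedom to choose $D$.

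The dependence on the dimensions is not fully determined. The two sides of Theorem~\ref{thm:main}(b) do not match in $n$, $k$ and $\epsilon$. Those of Theorem~\ref{thm:main}(c) differ by a factor of order $\sqrt k$, and we have not shown that the order $m^{1/2}$ persists, uniformly in $n$, up to the radius $(1-\epsilon)\pi/(2m)$. Our deciders are global maximizers of explicit functions, and we make no claim about the cost of computing them.

The real field is used in an essential way. Example~\ref{eg:loop} rests on the sign of a determinant, and inequality \eqref{eq:skew} fails for skew-Hermitian matrices.

\end{document}
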